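# Asymptotically Exact Minimax Estimation of a Conditional Density at Every Covariate Value by a Data Adjusted Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We estimate a conditional density at a given covariate value, with squared error integrated over the response. The observations are i.i.d., and the covariate has a continuous positive density on a cube. The conditional density is bounded and lies in a ball of Hölder or Sobolev smoothness in the covariate and Sobolev smoothness in the response. We determine the exact asymptotic minimax risk at interior and boundary points. A single estimator, whose kernel is computed from the data, attains it on every such ball without knowing the ball. The expected largest error of this estimator over all covariate values has the same minimax constant as the hardest single value. For Sobolev balls and interior points the constant is explicit, and no product kernel chosen from the covariates alone attains it.*

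**Key words:** Conditional Density Estimation, Adjusted Kernel, Exact Minimax Constant, Adaptive Estimation.

**AMS Subject Classifications:** 62G07, 62G20, 62C20

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ in $[0,1]^d\times\mathbb R^q$, where $d,q\ge1$. Write $p$ for the density of $X$ and $f_x=f(\cdot|x)$ for the conditional density of $Y$. A forecast uses $f_x$ at one covariate value, so we measure the error by

$$\|\tilde f_x-f_x\|^2=\int\{\tilde f(y|x)-f(y|x)\}^2dy, \tag{1}$$

with no averaging over $x$.

The estimators of Rosenblatt [17] and of Fan, Yao and Tong [9] have the product form

$$\tilde f(y|x)=\sum_{i=1}^n w_i(x)H(y-Y_i). \tag{2}$$

Srihera and Stute [19] and Eichner and Stute [8] proposed, for densities and for regression, to let the data supply the kernel. Chakhchoukh and Yahia [2] carried this to (2), building the weights from a location-scale copy of an estimate of $p$. Their work raises two questions. How small can the error at $x$ be made by adjusting the kernel? Can the data find the best adjustment?

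Two earlier results come closest. For the loss (1), Bertin, Lacour and Rivoirard [1] found the minimax rate on anisotropic Hölder balls and attained it adaptively, up to constants. Efromovich [5] found sharp constants of Pinsker's type [15], but for the error integrated over $x$ as well. For unconditional densities and integrated error, sharp selection of a kernel was studied by Dalelane [3].

Experience with regression at a point suggests three obstacles to a sharp theory. Linear estimators are in general not minimax [18], adaptation costs a logarithmic factor [12], and so does uniformity in $x$ [20]. The sharp adaptive constants of [13, 22] refer to rates which contain that logarithm.

In this paper we give a sharp theory for (1). Assume that $p$ is continuous and positive, and that $f$ is bounded and lies in one of the smoothness balls $\mathcal F$ of Section 2.2. We construct an estimator $\hat f$, which depends on neither $p$ nor $\mathcal F$, such that for every nonempty closed $\Delta\subset[0,1]^d$,

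$$\sup_{f\in\mathcal F}\mathbb E\sup_{x\in\Delta}\|\hat f_x-f_x\|^2\ \sim\ \inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\sup_{x\in\Delta}\|\tilde f_x-f_x\|^2\ \sim\ n^{-\gamma}\sup_{x\in\Delta}\Psi(x). \tag{3}$$

The exponent $\gamma$ and the constant $\Psi(x)$ are given in (6) and (7). Taking $\Delta=\{x\}$ gives, to our knowledge, the first exact minimax constant for the loss (1). Neither adaptation nor uniformity in $x$ costs anything, even in the constant.

The proof supports the idea behind adjusted kernels. On a narrow band of response frequencies, the best kernel in the covariate is a projection of the unknown conditional density itself (Lemma 2.2). The data can find it because many frequencies share that kernel.

Section 2 defines the estimator and proves (3). For Sobolev balls and interior points, it also evaluates $\Psi$ and shows that the form (2) is inefficient. Section 3 works out the bivariate case.

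## 2. Main Results

### 2.1. The proposed estimator

Put $\mathcal X=[0,1]^d$ and $\lambda(dt)=dt/(2\pi)^q$. By Plancherel's theorem we identify a function in $L^2(\mathbb R^q)$ with its Fourier transform in $\mathbb H=L^2(\lambda)$. Inner products are real, that is, we take real parts. A *shell* is a set $\{c\le|t|<c'\}$ with $0<c<c'<\infty$, and its *ratio* is $c'/c$. For a shell or centred ball $B$, let $H_B$ be the real function with Fourier transform $1_B$. Then $\|H_B\|^2=\lambda(B)$.

Let $\ell=\lceil\log n\rceil$ and $m=\lfloor n/\ell\rfloor$. The first $n-m$ observations form the first sample and the other $m$ form the second. Let $\mathcal S$ be the set of dyadic numbers $a=2^{-j}\le1$ with $ma^d\ge\ell^{4d+3}$. If $\mathcal S$ is empty, set $\hat f=0$. For $a\in\mathcal S$, partition $\mathcal X$ into cubic cells of side $a$, and let $U_a(x)$ be the cell containing $x$.

Let $\mathcal K_x$ be the span of the functions $P1_U$, where $P$ is a polynomial of degree at most $\ell$ and $U$ is a cell of side $a\in\mathcal S$ within sup-distance $\ell a$ of $U_a(x)$. The spheres of radii $(1+1/\ell)^j$, $0\le j\le\ell^2$, bound a ball $B_0$ and shells $B_1,\dots,B_{\ell^2}$. Let $V_x$ be the space of kernel estimators

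$$y\mapsto\sum_{j=0}^{\ell^2}\ \sum_{i\le n-m}K_j(X_i)\,H_{B_j}(y-Y_i),\qquad K_j\in\mathcal K_x. \tag{4}$$

Its dimension is $O(\ell^{2d+3})$, and it depends on $x$ only through the smallest cell containing $x$. Choose an orthonormal basis of $V_x$ by the Gram–Schmidt process in a fixed order.

The second sample now adjusts the kernels. Take a basis function $e$ and $a\in\mathcal S$. Truncate the values $e(Y_i)$ of the second sample at $\pm\sqrt{ma^d}$, and fit to them a polynomial of degree $\ell$ on $U_a(x)$ by least squares. Let $\hat\theta_a$ be its value at $x$, or zero if the fit is not unique. Following Lepski [12], let $\hat a$ be the largest $a\in\mathcal S$ such that

$$|\hat\theta_a-\hat\theta_{a'}|\le\ell^{2d+3}(ma'^d)^{-1/2}\quad\text{for all }a'\in\mathcal S,\ a'\le a.$$

Let $\hat\theta(e,x)$ be $\hat\theta_{\hat a}$ truncated at $\pm\ell$. The estimator is

$$\hat f_x=\sum_e\hat\theta(e,x)\,e. \tag{5}$$

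It has the form (4), with kernels determined by the data. It may take negative values, but projecting it on the closed convex set $\{v\ge0,\int v\le1\}$ cannot increase (1).

Frequency blocks come from Efromovich and Pinsker [6], and learning one linear rule from many parallel problems comes from Efron and Morris [7]. Projection on a span of estimators is linear aggregation [16].

### 2.2. Asymptotic properties

Let $\Omega\subset\mathbb R^d$ be a product of closed intervals, and let $u\mapsto g_u=g(u,\cdot)$ be a continuous map from $\Omega$ to $\mathbb H$. Write $\nabla^k g$ for the array of all $d^k$ derivatives of order $k$ in $u$, and put $\|v\|_s^2=\int|t|^{2s}|v(t)|^2\lambda(dt)$. Given $s,L,Q>0$, we use either of two seminorms.

**(H)** For real $r>0$ and $k=\lceil r\rceil-1$,
$$N_\Omega(g)=\max\Big\{\sup_{u\ne u'}\frac{\|\nabla^kg_u-\nabla^kg_{u'}\|}{L|u-u'|^{r-k}},\ \sup_u\frac{\|g_u\|_s}{Q}\Big\}.$$
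In this case set $\alpha=r$ and $\beta=s$.

**(S)** For an integer $r>d/2$, with weak derivatives,
$$N_\Omega(g)^2=\int_\Omega\big(L^{-2}\|\nabla^rg_u\|^2+Q^{-2}\|g_u\|_s^2\big)du.$$
In this case set $\alpha=r-d/2$ and $\beta=s\alpha/r$.

The assumptions are as follows.

$(A_1)$: The density $p$ is continuous and positive on $\mathcal X$.

$(A_2)$: $\mathcal F$ is the set of conditional densities with $f\le M$ and $N_{\mathcal X}(f)\le1$, where $M>0$ and $N$ is of type (H) or (S).

Let $\Omega_x=\bigcup_{c>0}c(\mathcal X-x)$ be the tangent cone at $x$. It equals $\mathbb R^d$ at interior points. Define

$$\gamma=\frac{2}{2+d/\alpha+q/\beta}, \tag{6}$$

$$J_x(g)=\int\frac{|g(0,t)|^2}{1+p(x)\int_{\Omega_x}|g(u,t)|^2du}\,\lambda(dt),\qquad \Psi(x)=\sup_{N_{\Omega_x}(g)\le1}J_x(g). \tag{7}$$

The integrand is zero where the inner integral is infinite.

The natural scales are $\varepsilon=n^{-\gamma/2}$, $h=\varepsilon^{1/\alpha}$ and $b=\varepsilon^{1/\beta}$. They satisfy $n\varepsilon^2h^db^q=1$. The rescaling

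$$(\mathcal Rg)(u,t)=\varepsilon b^{q/2}g\big((u-x)/h,\,bt\big) \tag{8}$$

multiplies norms in $\mathbb H$ by $\varepsilon$. For both seminorms, $N_{x+h\Omega}(\mathcal Rg)=N_\Omega(g)$.

Below, $C$ denotes constants that do not depend on $n$, $f$ or $g$. We need only the following facts about the seminorms.

**Lemma 2.1.** *Suppose that the sides of $\Omega$ have length at least one and that $N_\Omega(g)\le1$.*

*(a) On every cube $U\subset\Omega$ of side $a$, $g$ is uniformly within $Ca^\alpha$ of an $\mathbb H$-valued polynomial of degree less than $r$.*

*(b) $\|g_u1_{\{|t|\ge T\}}\|^2\le C\max(T^{-2\beta},T^{-2s})$ for all $u$ and all $T>0$.*

*(c) If $\sup_u\|g_u\|\le A$, then $\|g_u-g_{u'}\|\le C(1+A)|u-u'|^{\alpha/(1+\alpha)}$.*

*(d) Let $\mathcal A$ be a real-linear map with $\|\mathcal Av\|\le c\|v\|$ and $\|\mathcal Av\|_s\le c\|v\|_s$ on the closed real span of the values of $g$. Then $N_\Omega(\mathcal Ag)\le cN_\Omega(g)$.*

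*(e) Fix $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1=\chi(0)$. If $\Omega=\Omega_x\cap[-R,R]^d$ and $\int_\Omega\|g_u\|^2du\le A$, then $N_{\Omega_x}(\chi(\cdot/R)g)\le1+o(1)$ as $R\to\infty$, uniformly in $g$ for fixed $A$.*

**Proof.** For (H), part (a) is Taylor's formula. For (S), the Sobolev and Poincaré inequalities give, for a scalar function $k$, a polynomial $P$ of degree less than $r$ with $\sup_U|k-P|^2\le Ca^{2r-d}\int_U|\nabla^rk|^2$. Sum this over the coordinates of $g$ in an orthonormal basis.

Equivalence of norms on polynomials now gives

$$\sup_U\|g_u\|^2\le C\Big(a^{-d}\int_U\|g_u\|^2du+a^{2\alpha}\Big). \tag{9}$$

Part (d) is immediate, and so is (b) for (H). For (S), part (b) follows from (9) applied to $g1_{\{|t|\ge T\}}$ with $a=\min(1,T^{-s/r})$.

For (c) we may assume $|u-u'|\le1$. Use (a) on a cube of side $a=|u-u'|^{1/(1+\alpha)}$ containing both points. The polynomial has Lipschitz constant at most $C(1+A)/a$, which gives the claim.

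In (e), the lower derivatives of $g$ are bounded in terms of $A$. For (H) this holds in the supremum norm, by (9) and Taylor's formula on unit cubes. For (S) it holds in $L^2(\Omega)$, by interpolation on unit cubes. The derivatives of $\chi(\cdot/R)$ are $O(1/R)$, and in case (H) its Hölder constant of order $r-k$ is $O(R^{k-r})$. Leibniz's rule therefore bounds the first part of the seminorm. The second part does not increase. ■

Call $g$ *simple* if $g(u,t)=\sum_Bg_B(u)1_B(t)$ for finitely many disjoint shells $B$ and real functions $g_B$ of compact support. For $g$ defined on $\Omega=\Omega_x\cap[-R,R]^d$ and a real kernel $K\in L^2(\Omega)$, put

$$\rho_B(K)=\Big\|\Big(\int_\Omega K(u)g_u\,du-g_0\Big)1_B\Big\|^2+\frac{\lambda(B)}{p(x)}\int_\Omega K^2 .$$

This is the limiting squared bias plus variance of $K$ on the shell $B$. The next lemma compares the best kernels with (7). It is a vector version of the reduction to a hardest one-dimensional subproblem [4].

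**Lemma 2.2.** *(i) We have $0<\Psi(x)<\infty$, and the supremum in (7) may be restricted to simple $g$ with $N_{\Omega_x}(g)<1$.*

*(ii) For $\eta,\tau\in(0,1)$ there are $\delta\in(0,1)$ and $R\ge1$ such that*
$$\sum_B\min_K\rho_B(K)\le(1+\eta)\Psi(x)+\eta$$
*whenever $N_\Omega(g)\le1$ and $B$ runs over finitely many disjoint shells of ratio at most $1+\delta$ inside $\{\tau/2\le|t|\le2/\tau\}$.*

**Proof.** Let $\Psi_0$ be the supremum in (7) over simple $g$. We have

$$J_x(g)\le c^2J_x(g/c)\qquad(c\ge1), \tag{10}$$

so the constraint in $\Psi_0$ may be taken strict. We first prove (ii) with $\Psi_0$ in place of $\Psi(x)$.

Fix $B$ and put $c=\lambda(B)/p(x)$. Let $K$ minimize $\rho_B$, and let $z=(g_0-\int Kg_u\,du)1_B$ be the residual. The first-order condition is

$$cK(u)=\langle g_u,z\rangle. \tag{11}$$

Thus the best kernel is a projection of $g$ itself.

Put $e_B=z/\|z\|$, or $e_B=0$ if $z=0$, and let $G(u)=\langle g_u,e_B\rangle$. Then $K=\|z\|G/c$ and $\|z\|=G(0)-\|z\|c^{-1}\int G^2$. Hence, with $g_B=G/\sqrt{\lambda(B)}$,

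$$\min\rho_B=\|z\|^2\Big(1+\frac1c\int G^2\Big)=\frac{\lambda(B)\,g_B(0)^2}{1+p(x)\int_\Omega g_B^2}. \tag{12}$$

The function $\tilde g=\sum_Bg_B1_B$ is the image of $g$ under
$$\mathcal Av=\sum_B\langle v,e_B\rangle\lambda(B)^{-1/2}1_B.$$
This map satisfies $\|\mathcal Av\|\le\|v\|$ and $\|\mathcal Av\|_s\le(1+\delta)^s\|v\|_s$. Therefore $N_\Omega(\tilde g)\le(1+\delta)^s$.

By Lemma 2.1(b), $\sum_B\lambda(B)g_B(0)^2\le C_\tau$. Discard the shells with $p(x)\int g_B^2>C_\tau/\eta$. This lowers the sum of the terms (12) by at most $\eta$ and does not increase the seminorm. For what remains, $\int_\Omega\|\tilde g_u\|^2du$ is bounded independently of $R$ and $\delta$.

Now multiply by $\chi(\cdot/R)$. No remaining term (12) decreases, and the result is simple. By Lemma 2.1(e), its seminorm is at most $\sqrt{1+\eta}$ when $\delta$ is small and $R$ is large. Inequality (10) gives (ii) with $\Psi_0$.

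It remains to prove (i). Let $N_{\Omega_x}(g)\le1$. For every real $K\in L^2$ of bounded support, the Cauchy–Schwarz inequality gives

$$\frac{|g(0,t)|^2}{1+p(x)\int|g(u,t)|^2du}\le\Big|\int K(u)g(u,t)du-g(0,t)\Big|^2+\frac{\int K^2}{p(x)}. \tag{13}$$

For $|t|<\tau$, take a cube in $\Omega_x$ of side $a=\tau^{q/(2d)}$ with a vertex at $0$. Use the kernel on it that reproduces at $0$ all polynomials of degree less than $r$, so that $\int|K|\le C$ and $\int K^2\le Ca^{-d}$. By Lemma 2.1(a), these frequencies contribute at most $C(\tau^{q\alpha/d}+\tau^{q/2})$ to $J_x(g)$. By Lemma 2.1(b), the frequencies $|t|\ge1/\tau$ contribute at most $C\tau^{2\beta}$.

Both bounds also hold for $\tau=1$, so $\Psi(x)<\infty$. For $\tau<1$, by (13), the remaining frequencies contribute at most $(1+\eta)\Psi_0+\eta$. Letting $\eta,\tau\to0$ gives $\Psi(x)=\Psi_0$. Finally, a small smooth bump at $0$ times the indicator of a shell shows that $\Psi_0>0$. ■

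**Theorem 2.1.** *Under $(A_1)$ and $(A_2)$, the estimator (5) satisfies, for every nonempty closed $\Delta\subset\mathcal X$,*
$$\limsup_{n\to\infty}\ n^\gamma\sup_{f\in\mathcal F}\mathbb E\sup_{x\in\Delta}\|\hat f_x-f_x\|^2\le\sup_{x\in\Delta}\Psi(x).$$

**Proof.** Call an event *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $f\in\mathcal F$. Polynomially many such events, with uniform bounds, may be intersected. By orthogonality,

$$\|\hat f_x-f_x\|^2=\sum_e\{\hat\theta(e,x)-\langle f_x,e\rangle\}^2+\operatorname{dist}^2(f_x,V_x). \tag{14}$$

*Step 1: the design.* Consider either sample, of size $n'$, and let $n_U$ be its number of covariates in a cell $U$. By Bernstein's inequality, it is overwhelming that $n_U=(1+o(1))n'\int_Up$ for all cells.

Take the Legendre basis of the polynomials of degree at most $k\le\ell$, orthonormal for the uniform law on $U$. It has at most $(k+1)^d$ members, each bounded by $(2k+1)^{d/2}$. Its Gram matrix under the law of $X$ given $X\in U$ is at least $\min p/\max p$ times the identity. Apply Hoeffding's inequality to each entry. It is overwhelming that the empirical Gram matrix differs from this one by at most $C\ell^{2d+1}n_U^{-1/2}=o(1)$ in operator norm.

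We work on these events. The weights of a least squares fit of degree $k$ then reproduce polynomials of that degree and satisfy, everywhere on $U$,

$$|w_i(x)|\le C(k+1)^{2d}/n_U. \tag{15}$$

*Step 2: the coefficients.* Condition on the first sample. There are polynomially many basis functions in all, and we fix one of them, $e$. Put $\theta(u)=\langle f_u,e\rangle$, and let $Z_i$ be $e(Y_i)$ truncated at $\pm\sqrt{ma^d}$. Since $f\le M$,
$$\mathbb E(Z_i^2|X_i)\le M,\qquad|\mathbb E(Z_i|X_i)-\theta(X_i)|\le M(ma^d)^{-1/2}.$$
By (15) and Lemma 2.1(a), the conditional bias of $\hat\theta_a$ is at most $C\ell^{2d}\{a^\alpha+(ma^d)^{-1/2}\}$.

For each Legendre polynomial $P$, Bernstein's inequality makes it overwhelming that
$$\Big|n_U^{-1}\sum_{X_i\in U}P(X_i)\{Z_i-\mathbb E(Z_i|X_i)\}\Big|\le C\ell^{d/2+2}(ma^d)^{-1/2}.$$
Hence, simultaneously for all $e$, $a$ and $x$,
$$|\hat\theta_a-\theta(x)|\le C\ell^{2d+2}\{a^\alpha+(ma^d)^{-1/2}\}.$$

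Let $a_*$ be the largest $a\in\mathcal S$ with $a^\alpha\le(ma^d)^{-1/2}$. For large $n$ it exists and passes the test defining $\hat a$. Thus $\hat a\ge a_*$ and
$$|\hat\theta_{\hat a}-\theta(x)|\le2\ell^{2d+3}(ma_*^d)^{-1/2}.$$
The final truncation does no harm, because $|\theta(x)|\le\sqrt M$. So the first term of (14) is at most $\ell^Cn^{-2\alpha/(2\alpha+d)}$, uniformly in $x$. This is $o(\varepsilon^2)$, since $\gamma<2\alpha/(2\alpha+d)$.

*Step 3: concentration.* We use Talagrand's inequality in the form of [14]. Let $\xi_i$ be independent centred vectors in a separable Hilbert space. Suppose that $\|\xi_i\|\le A$ and that $\sum\mathbb E\langle\xi_i,e\rangle^2\le v$ for all unit vectors $e$. Then, for $\eta,z>0$, with probability at least $1-e^{-z}$,
$$\Big\|\sum\xi_i\Big\|\le(1+\eta)\,\mathbb E\Big\|\sum\xi_i\Big\|+C_\eta(\sqrt{vz}+Az).$$

Let $B$ be a shell or centred ball of bounded radius. Let the weights $w_i$ be functions of the covariates, with $\max|w_i|$ and $\sum w_i^2$ both $O(1/(nh^d))$. Given the covariates, apply the inequality to the centred terms of $F=\sum w_iH_{B/b}(\cdot-Y_i)$, with $z=\ell^2$. Here $v=O(\varepsilon^2b^q)$ and $A=O(\varepsilon^2b^{q/2})$, so $\sqrt{vz}+Az=o(\varepsilon)$.

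Bernstein's inequality, with the same $v$ and $A$, shows that the component of the noise along the bias is $o(\varepsilon)$. If the bias is $O(\varepsilon)$, it is therefore overwhelming that

$$\|F-f_x1_{B/b}\|^2\le\Big\|\Big(\sum w_if_{X_i}-f_x\Big)1_{B/b}\Big\|^2+(1+\eta)^2\frac{\lambda(B)}{b^q}\sum w_i^2+o(\varepsilon^2). \tag{16}$$

The indicators here multiply Fourier transforms.

*Step 4: approximation by $V_x$.* Fix $x_0\in\mathcal X$ and small $\eta,\tau$. Take $\delta$ and $R$ from Lemma 2.2 at $x_0$, and put $\Omega=\Omega_{x_0}\cap[-R,R]^d$. Choose a neighbourhood $O$ of $x_0$ in $\mathcal X$ with two properties. First, $p\ge(1-\eta)p(x_0)$ near its closure. Second, $x+h\Omega\subset\mathcal X$ for all $x\in O$ and all large $n$.

The space $V_x$ is constant on each smallest cell, and $f$ satisfies Lemma 2.1(c). Up to an error $O(1/n)$, it is therefore enough to bound $\operatorname{dist}(f_x,V_x)$ at polynomially many points of $O$. Fix one such $x$ and put $g=\mathcal R^{-1}f$. Its seminorm on $(\mathcal X-x)/h$ is at most one.

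The radii used in (4) extend beyond $n/2$, while $b^{-1}=o(n)$. For large $n$ we can thus merge adjacent bands of (4) into the images, under $t\mapsto t/b$, of the following sets:

- a ball of radius in $[\tau/2,\tau]$;
- consecutive shells $B$ with ratios in $[1+\delta/2,1+\delta]$, the last having outer radius in $[1/\tau,2/\tau]$.

The number of these shells and the numbers $1/\lambda(B)$ are bounded in $n$. We build a member of $V_x$ band by band.

Beyond the last shell we use zero. By Lemma 2.1(b), the squared error is at most $C\tau^{2\beta}\varepsilon^2$.

On the ball we use least squares weights of degree $\lceil r\rceil-1$ on $U_a(x)$, where $a$ is the dyadic number in $(\tau^{q/(2d)}h/2,\ \tau^{q/(2d)}h]$. By (15), (16) and Lemma 2.1(a), the squared error is at most $C(\tau^{q\alpha/d}+\tau^{q/2})\varepsilon^2+o(\varepsilon^2)$. In these two bounds $C$ does not depend on $\tau$.

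On a shell $B$, let $K$ minimize $\rho_B$, formed at $x_0$, and extend $K$ by zero. Since $\rho_B(K)\le\rho_B(0)\le C_\tau$, the integral $\int K^2$ is bounded in $n$. Fix a small $\delta'$ and let $a$ be the dyadic number in $(\delta'h/2,\delta'h]$. For $X_i$ in a cell $U$ of side $a$, put
$$w_i=\frac1{n_U}\int_{(U-x)/h}K.$$
Since $nh^d$ is a positive power of $n$, these weights and those used on the ball come from $\mathcal K_x$ for large $n$. They also meet the conditions of Step 3.

Apply Lemma 2.1(b) and (c) to $g1_B$. The norm of the bias in (16) is then at most
$$\varepsilon\Big\|\Big(\int Kg_u\,du-g_0\Big)1_B\Big\|+C'\varepsilon\,\delta'^{\alpha/(1+\alpha)},$$
where $C'$ does not depend on $\delta'$. By the Cauchy–Schwarz inequality on each cell and Step 1,
$$b^{-q}\sum w_i^2\le\frac{\int K^2}{(1-2\eta)p(x_0)nh^db^q}=\frac{\varepsilon^2\int K^2}{(1-2\eta)p(x_0)}.$$

Sum over the bands and use Lemma 2.2(ii). It is overwhelming that, for all $x\in O$,
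$$\frac{\operatorname{dist}^2(f_x,V_x)}{\varepsilon^2}\le\frac{(1+\eta)^2}{1-2\eta}\{(1+\eta)\Psi(x_0)+\eta\}+C\big(\tau^{q\alpha/d}+\tau^{q/2}+\tau^{2\beta}\big)+C'\delta'^{\alpha/(1+\alpha)}+o(1).$$
Choosing first $\eta$, then $\tau$, then $\delta'$ brings the right side arbitrarily close to $\Psi(x_0)$.

Cover $\Delta$ by finitely many such neighbourhoods, with $x_0\in\Delta$, and return to (14). This proves the bound on an overwhelming event. On its complement the loss is at most a power of $\ell$, because the coefficients are truncated. ■

The next result shows that no estimator does better, even at one point and with $p$ and $\mathcal F$ known. Together with Theorem 2.1 it proves (3). The proof follows the Bayesian method of Pinsker [15] and Golubev [11].

**Theorem 2.2.** *Under $(A_1)$ and $(A_2)$, for every $x\in\mathcal X$,*
$$\liminf_{n\to\infty}\ n^\gamma\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E\|\tilde f_x-f_x\|^2\ge\Psi(x).$$

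**Proof.** Fix a simple $g=\sum g_B1_B$ with $N_{\Omega_x}(g)<1$. By Lemma 2.2(i), it suffices to prove the bound $J_x(g)$. Fix a small $\eta$ and a large $D$. The order symbols below may depend on $g$, $\eta$ and $D$.

*Step 1: a family of densities.* Let $f^0$ be the uniform density on $[0,D]^q$, convolved with a fixed smooth density supported in the unit ball. Then $f^0\le D^{-q}$ and $\|f^0\|_s\le CD^{-q/2}$. Its Fourier transform vanishes at the nonzero points of the lattice $(2\pi/D)\mathbb Z^q$. So the functions
$$e_t(y)=\cos(t\cdot y)+\sin(t\cdot y),$$
with $t$ in this lattice, are orthonormal in $L^2(f^0)$, and $e_0=1$.

Let $T_B$ be the set of lattice points in $B/b$. Then $\#T_B\sim(D/b)^q\lambda(B)$. Put
$$G_t(u)=\varepsilon b^{q/2}g_B((u-x)/h)\quad(t\in T_B),$$
$$\phi_\theta(u,y)=\sum_B\sum_{t\in T_B}\theta_tG_t(u)e_t(y),\qquad f^\theta=f^0(1+\phi_\theta).$$
Let the $\theta_t$ be independent, with a common symmetric $C^1$ density of compact support, variance one and Fisher information at most $1+\eta$. A rescaled smooth truncation of the normal density has these properties.

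Let $\Theta$ be the event that $\sup|\phi_\theta|\le\eta$ and
$$D^{-q}\sum_{t\in T_B}|t|^{2j}\theta_t^2\le(1+\eta)\int_{B/b}|t|^{2j}\lambda(dt)\qquad\text{for all }B\text{ and }j\in\{0,s\}.$$
The displayed conditions hold with probability tending to one, by the law of large numbers. For the first condition, note that each periodic function $\varepsilon b^{q/2}\sum_{T_B}\theta_te_t$ has a Lipschitz constant bounded by a power of $n$. Hoeffding's inequality on a grid bounds its supremum by $O(\varepsilon\log n)$ with probability tending to one. Hence $\mathbb P(\Theta)\to1$.

*Step 2: membership in $\mathcal F$.* For real coefficients $c_t$ indexed by $\bigcup T_B$,
$$\Big\|f^0\sum c_te_t\Big\|^2\le D^{-q}\sum c_t^2.$$
Next, multiply the transform of $f^0\sum c_te_t$ by $|\xi|^s$ and subtract the transform of $f^0\sum|t|^sc_te_t$. Since $f^0$ is smooth with compact support, the difference at $\xi$ is at most
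$$O\big(b^{-(s-1)_+}\big)\sum_t|c_t|\sum_\pm(1+|\xi\pm t|)^{-q-1}.$$
By the Cauchy–Schwarz inequality its norm is $o(b^{-s})(\sum c_t^2)^{1/2}$. Since $|t|\asymp1/b$, it follows that
$$\Big\|f^0\sum c_te_t\Big\|_s^2\le(1+o(1))D^{-q}\sum|t|^{2s}c_t^2.$$

Now $f^0\phi_\theta$ is the image of $\mathcal Rg$ under the linear map that sends $1_{B/b}$ to $f^0\sum_{T_B}\theta_te_t$. On $\Theta$ and for large $n$, Lemma 2.1(d) gives
$$N_{\mathcal X}(f^\theta)\le(1+\eta)N_{\Omega_x}(g)+CD^{-q/2}\le1,$$
provided $\eta$ is small and $D$ is large. Also $0\le f^\theta\le2D^{-q}\le M$ and $\int f^\theta_u=1$. Thus $f^\theta\in\mathcal F$ on $\Theta$.

*Step 3: reduction to coordinates.* Put
$$\psi_t(\theta)=D^q\int(f^\theta_x-f^0)f^0e_t,\qquad\tilde\psi_t=D^q\int(\tilde f_x-f^0)f^0e_t.$$
Since $D^qf^0\le1$, Bessel's inequality in $L^2(f^0)$ gives

$$\|\tilde f_x-f^\theta_x\|^2\ge D^{-q}\sum_t\{\tilde\psi_t-\psi_t(\theta)\}^2. \tag{17}$$

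The function $\psi_t$ is linear in $\theta$. Its slope in $\theta_t$ is $m_tG_t(x)$, where
$$m_t=D^q\int(f^0)^2e_t^2\ge1-2\int(1-D^qf^0)f^0\ge1-C/D.$$

*Step 4: the Bayes risk.* We extend the model outside $\Theta$. Take a smooth $\kappa$, equal to the identity on $[-\eta,\eta]$, with $|\kappa|\le2\eta$ and $|\kappa'|\le1$. Draw the responses from
$$f^0\Big\{1+\kappa(\phi_\theta)-\int\kappa(\phi_\theta)f^0dy\Big\}.$$
This is a conditional density for every $\theta$. It is at least $(1-4\eta)f^0$, and it equals $f^\theta$ on $\Theta$. For $t\in T_B$, the Fisher information of the sample about $\theta_t$ is at most
$$\frac{n\int G_t^2p}{1-4\eta}\ \longrightarrow\ \frac{p(x)\int g_B^2}{1-4\eta}.$$

All the $f^\theta_x$ lie in a ball of radius $O(\varepsilon)$ about $f^0$, and we may project $\tilde f_x$ on that ball. The complement of $\Theta$ then contributes $o(\varepsilon^2)$ to the mean of the left side of (17).

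We now use the van Trees inequality [10]. In a smooth model with information at most $I_1$, under a prior as above with information $I_0$, an affine function of slope $c$ has quadratic Bayes risk at least $c^2/(I_0+I_1)$. Apply it to each $\theta_t$ with the other coordinates fixed, and sum in (17). The lower limit in the theorem is at least
$$\sum_B\frac{(1-C/D)^2\lambda(B)g_B(0)^2}{1+\eta+(1-4\eta)^{-1}p(x)\int g_B^2}.$$
This tends to $J_x(g)$ as $D\to\infty$ and $\eta\to0$. ■

### 2.3. Optimal choice of the kernel

For Sobolev balls and interior points, the problem (7) can be solved. Let $v_k$ be the volume of the unit ball of $\mathbb R^k$ divided by $(2\pi)^k$, and put $\sigma=d/(2r)$.

**Theorem 2.3.** *In case (S), at an interior point $x$,*

$$\Psi(x)=v_d\,\frac{\pi\sigma}{\sin\pi\sigma}\ \frac{L^{2\sigma}Q^{2(1-\sigma-\gamma)}}{(1-\gamma)^{1-\gamma}}\Big(\frac{v_qI}{p(x)}\Big)^\gamma, \tag{18}$$

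*where*
$$I=\int_0^1z^{1+q/(2s)}\{\sigma+(1-\sigma)z\}^{1/\gamma-2}dz.$$

**Proof.** Replacing $g$ by $\sqrt{p(x)}\,g$ multiplies $J_x$, $L^2$ and $Q^2$ by $p(x)$ and reduces the problem to $p(x)=1$. Formula (18) transforms in the same way, so we assume $p(x)=1$. Put
$$v(t)=\int|g(u,t)|^2du,\qquad w(t)=\int|\nabla^rg(u,t)|^2du,$$
$$A=(2\pi)^{-d}\int\frac{d\omega}{1+|\omega|^{2r}}=v_d\frac{\pi\sigma}{\sin\pi\sigma}.$$
Fourier inversion in $u$ and the Cauchy–Schwarz inequality give $|g(0,t)|^2\le Ac^{\sigma-1}(w+cv)$ for every $c>0$. Minimizing over $c$ gives an inequality of Taikov's type [21]:

$$|g(0,t)|^2\le A\Big(\frac w\sigma\Big)^\sigma\Big(\frac v{1-\sigma}\Big)^{1-\sigma}. \tag{19}$$

For any $v,w>0$, equality holds for a real even function whose transform is proportional to $(c+|\omega|^{2r})^{-1}$, with $c=(1-\sigma)w/(\sigma v)$.

Let $F(v)=v(1+v)^{-1/(1-\sigma)}$, $W=\int w\,d\lambda$ and $V=\int|t|^{2s}v\,d\lambda$. By (19) and Hölder's inequality,
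$$J_x(g)\le A\Big(\frac W\sigma\Big)^\sigma\Big(\frac{\int F(v)\,d\lambda}{1-\sigma}\Big)^{1-\sigma}.$$
Equality in Hölder's inequality holds when $w$ is proportional to $F(v)$.

The derivative $F'$ decreases from $1$ to $0$ on $[0,(1-\sigma)/\sigma]$ and is negative afterwards. Hence $F(v)-(|t|/T)^{2s}v$ is maximized by the solution of

$$F'(v(t))=(|t|/T)^{2s}\quad(|t|<T),\qquad v(t)=0\quad(|t|\ge T). \tag{20}$$

This choice maximizes $\int F(v)\,d\lambda$ for its value of $V$.

For $0<y<(1-\sigma)/\sigma$, the set $\{v>y\}$ is a ball of radius $TF'(y)^{1/(2s)}$. The substitution $1/(1+y)=\sigma+(1-\sigma)z$ gives
$$\int_0^{(1-\sigma)/\sigma}F'(y)^{1+q/(2s)}dy=(1-\sigma)I.$$
Put $\sigma'=(1-\sigma)q/(q+2s)$, which equals $1-\sigma-\gamma$. Integrating over level sets,
$$\int F(v)\,d\lambda=(1-\sigma)v_qIT^q,\qquad V=\sigma'v_qIT^{q+2s}.$$
Eliminating $T$, the largest value of $J_x$ for given $W$ and $V$ is
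$$A(v_qI)^\gamma(W/\sigma)^\sigma(V/\sigma')^{\sigma'}.$$
Under the constraint $W/L^2+V/Q^2\le1$, this is maximized at $W=L^2\sigma/(1-\gamma)$ and $V=Q^2\sigma'/(1-\gamma)$. All the equalities can hold together, which proves (18). ■

Formally setting $d=0$ in (18) gives Pinsker's constant.

Let $g^*$ be the maximizer just found. Equality in (13) requires a kernel proportional to $g^*(\cdot,t)$, and the width of this function changes with $t$. The next theorem shows that this dependence on the response frequency is necessary.

**Theorem 2.4.** *Assume $(A_1)$ and $(A_2)$ in case (S), and let $x$ be an interior point. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ n^\gamma\sup_{f\in\mathcal F}\mathbb E\|\tilde f_x-f_x\|^2\ge(1+c)\Psi(x)$$
*for every sequence of estimators (2) whose real weights $w_i$ and kernel $H\in L^2$ are functions of $X_1,\dots,X_n$. These functions may depend on $x$, $p$ and $\mathcal F$.*

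This includes local polynomial estimators and the estimator of [2], provided their tuning does not use the responses or the unknown $f$.

**Proof.** For real $g$ put
$$J^\circ(g)=\inf_{\int k^2\le1}\int\frac{g(0,t)^2}{1+p(x)\{\int k(u)g(u,t)du\}^2}\,\lambda(dt).$$
We first show that the lower limit is at least $J^\circ(g)$ for every simple $g$ with $N_{\mathbb R^d}(g)<1$.

Use Steps 1–3 of the proof of Theorem 2.2, and condition on the covariates. After rescaling $H$ we may assume $\sum w_i^2=1$. Then $\tilde\psi_t$ is a constant plus $\sum_iw_i\zeta_t(Y_i)$, for a bounded function $\zeta_t$. For $t\in T_B$ put
$$c_t=\int\zeta_te_tf^0,\qquad\omega_B=\sum_iw_iG_t(X_i).$$

On $\Theta$ we have $f^\theta\ge(1-\eta)f^0$, so the variance of $\tilde\psi_t$ is at least $(1-\eta)c_t^2$. Its bias is an affine function of $\theta$, with slope $c_t\omega_B-m_tG_t(x)$ in $\theta_t$.

For affine functions of our independent bounded $\theta_t$, the fourth moment is at most a fixed constant times the square of the second. By the Cauchy–Schwarz inequality, restricting the mean squared bias to $\Theta$ loses only a factor $1-o(1)$. Minimizing over $c_t$, we obtain
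$$\mathbb E\big[(\tilde\psi_t-\psi_t)^21_\Theta\,\big|\,X_1,\dots,X_n\big]\ge(1-\eta-o(1))\frac{m_t^2G_t(x)^2}{1+\omega_B^2}.$$

Consider the vectors $(G_t(X_i))_{i\le n}$, one for each $B$. Since $nh^d\to\infty$, their Gram matrix converges in probability to $(p(x)\int g_Bg_{B'})_{B,B'}$. Hence $(\omega_B)_B$ is within $o_P(1)$ of the set
$$\Big\{\Big(\sqrt{p(x)}\int kg_B\Big)_B:\ \int k^2\le1\Big\}.$$
Sum in (17), and let $n\to\infty$, $D\to\infty$ and $\eta\to0$. This gives the bound $J^\circ(g)$.

The map $t\mapsto g^*(\cdot,t)$ is radial, has compact support, and is continuous into the Sobolev space $H^r(\mathbb R^d)$. So $g^*$ is a limit in $L^2(\lambda;H^r)$ of simple functions of seminorm less than one, supported in $|t|\le T$. Along this sequence $J^\circ$ converges, because $g^*(0,\cdot)$ is bounded and $z\mapsto1/(1+p(x)z^2)$ is bounded and Lipschitz. The lower limit is therefore at least $J^\circ(g^*)$.

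By weak compactness and dominated convergence, the infimum defining $J^\circ(g^*)$ is attained at some $k$. The Cauchy–Schwarz inequality gives $J^\circ(g^*)\ge J_x(g^*)=\Psi(x)$. Equality would force $g^*(\cdot,t)$ to be proportional to $k$ for almost all $|t|<T$, so $w(t)/v(t)$ would be constant. But this ratio is proportional to $(1+v(t))^{-1/(1-\sigma)}$, which is strictly monotone in $|t|$ by (20). Hence $J^\circ(g^*)>\Psi(x)$. ■

## 3. The Bivariate Case

We illustrate the results for $d=q=1$, the setting of [2]. Table 1 lists values of the constant. The interior values come from (18), where $I=12/35$ for $r=s=1$ and $I\approx0.491$ for $r=s=2$.

The endpoint value follows by even reflection, which is valid for $r=1$ because $g^*$ is even. Reflection replaces $(p,L^2,Q^2)$ by $(p/2,2L^2,2Q^2)$, and so doubles (18).

Table 1: Exact asymptotic minimax risk $\Psi(x)n^{-\gamma}$ on Sobolev balls.

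| $r=s$ | Point | $\gamma$ | $\Psi(x)$ |
|---|---|---|---|
| 1 | interior | $1/3$ | $\frac32LQ^{1/3}\{35\pi p(x)\}^{-1/3}$ |
| 1 | endpoint | $1/3$ | $3LQ^{1/3}\{35\pi p(x)\}^{-1/3}$ |
| 2 | interior | $3/5$ | $\approx0.168\,L^{1/2}Q^{3/10}p(x)^{-3/5}$ |

For $r=s=1$, the best kernel against $g^*$ is a two-sided exponential. Its width is proportional to $1+v(t)$, so it halves between frequency zero and the cut-off. For a uniform design, (3) shows that the minimax value of the expected largest error over $[0,1]$ is asymptotic to $3LQ^{1/3}(35\pi n)^{-1/3}$.

The Hölder ball with $r=s=2$ gives the rate $n^{-2/3}$ that appears in [2]. There the same estimator attains the exact constant (7), for which we have no closed form. All the results are asymptotic. The logarithmic powers in Section 2.1 were chosen to simplify the proofs, and we make no claim about small samples.
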